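# Limit sets of the periodically regularized Gauss-Newton method on polynomial least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the limit points of the truncated nonmonotone Gauss-Newton method of Fasano, Lampariello and Sciandrone, which regularizes its matrix once every $p\ge2$ iterations. First, for any polynomial flow on a sphere, a polynomial nonzero-residual problem is constructed on which the iterates follow that flow, from an open set of starting points and with the truncation rule proposed for the method. From the same points, the iterates converge if the matrix is regularized always or never. Then, a single polynomial nonzero-residual problem is given whose minimizers form a sphere, and for which every nonempty compact connected subset of that sphere is the limit set of some run with exact or sufficiently accurate linear solves. Finally, for analytic residuals, a compact level set and forcing terms of the order of the gradient, the iterates are proved to converge whenever the Jacobian has full column rank at one limit point. An example with a tighter truncation rule shows that a rank deficiency of one is enough for failure.

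**Keywords:** nonlinear least-squares, truncated Gauss-Newton method, periodic regularization, limit sets, Łojasiewicz inequality

## 1. Introduction

Let $r:\mathbb R^n\to\mathbb R^m$, $m\ge n$, be a smooth map with Jacobian $J(x)$. We are concerned with the problem
$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|r(x)\|^2 .$$
Along a sequence $\{x_k\}$ we write $g_k=\nabla f(x_k)$ and $\bar f_k=\max_{0\le j\le\min(k,M)}f(x_{k-j})$.

The methods of [6, 8] stay close to the pure Gauss-Newton iteration by regularizing its matrix only on a subset $K$ of the iterations. We use the following scheme, in exact arithmetic, where $\chi_k=1$ for $k\in K$ and $\chi_k=0$ otherwise.

**Gauss-Newton Scheme with Schedule $K$ (GNK)**

**Data.** $x_0\in\mathbb R^n$, $\varepsilon>0$, $\gamma\in(0,1)$, $0<\sigma_1<\sigma_2<1$, an integer $M\ge1$, $K\subseteq\{0,1,\dots\}$. Set $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise put $\mu_k=\chi_k\min\{\varepsilon,\|g_k\|\}$ and find $d_k$ with
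$$[J(x_k)^TJ(x_k)+\mu_kI]\,d_k=-g_k+\rho_k,\qquad \|\rho_k\|\le\eta_k\|g_k\|. \tag{1}$$

**Step 2.** Starting from $\alpha=1$, multiply $\alpha$ by factors in $[\sigma_1,\sigma_2]$ until
$$f(x_k+\alpha d_k)\le \bar f_k-\gamma\alpha^2\|d_k\|^3. \tag{2}$$
Call the result $\alpha_k$, put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

Algorithm TNMGN of [6] is the case $K=\{p-1,2p-1,\dots\}$, $p\ge2$, with $d_k$ the first conjugate gradient iterate satisfying (1). The forcing terms used there are
$$\eta_k=10^{-1}\min\{1/(k+1),\|g_k\|\}. \tag{3}$$
More generally, for constants $\kappa,\vartheta>0$ we shall consider the condition
$$\eta_k\le\kappa\|g_k\|^\vartheta, \tag{4}$$
which (3) satisfies with $\vartheta=1$.

Proposition 4 of [6] concerns TNMGN with a compact initial level set and $\eta_k\to0$. It states that $\{f(x_k)\}$ converges, that $x_{k+1}-x_k\to0$, and that all limit points are stationary. By a classical theorem of Ostrowski [12], a bounded sequence whose steps tend to zero has a nonempty, compact and connected set of limit points, which we call its *limit set*.

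For polynomial residuals one might expect the limit set to be a single point. The Łojasiewicz inequality [10] gives this conclusion for many descent methods [1, 2], including nonmonotone ones. However, these results do not cover TNMGN. For instance, the general framework of [9] allows a cubic decrease term only when the new gradient is of the order of the squared step.

The known negative examples are also of a different kind. Those of [1, 4] use functions that are not analytic. Mascarenhas [11] makes the Gauss-Newton method approach a cycle of nonstationary points, using residuals obtained by Whitney extension and stepsizes tending to zero. The polynomial example of Dai [5] concerns BFGS and is unbounded below. Spiralling iterates of a splitting method with variable smoothing are constructed in [14].

In this paper we show that the limit set of TNMGN need not be a point for polynomial residuals with compact level sets, and that the periodic regularization can itself be the cause. On one family of problems, each passage from a regularized to an unregularized iteration moves the iterate along a prescribed vector field. The effect recalls Parrondo's paradox [7], since neither kind of iteration produces it alone.

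We also prove a converse of Ostrowski's theorem. On one fixed polynomial problem, with sufficiently accurate solves, every nonempty compact connected set of minimizers is a limit set. Under the hypotheses of [6], therefore, the description of the limit set cannot be improved by assuming that $r$ is polynomial. All our examples have nonzero residual, and in all of them every unit stepsize is accepted and decreases $f$.

In Section 2 we construct problems on which the iterates follow a given flow. In Section 3 we add one variable and obtain arbitrary limit sets. In Section 4 we prove that a rank deficiency is necessary for nonconvergence, when $r$ is analytic and (4) holds with $\vartheta=1$. Finally, Section 5 gives two explicit problems in four variables.

## 2. A family of problems on which the iterates follow a flow

Let $S$ be the unit sphere of $\mathbb R^\ell$, $\ell\ge2$, and let $V:\mathbb R^\ell\to\mathbb R^\ell$ be a polynomial map with
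$$y^TV(y)=0\ \text{ for all } y,\qquad\text{and hence}\qquad V'(y)^Ty=-V(y). \tag{5}$$
Any polynomial field $V_0$ tangent to $S$ agrees on $S$ with such a map, namely $\|y\|^2V_0-(y^TV_0)y$.

Fix integers $a\ge1$, $0\le b\le 2a-1$ and $N\ge 4a+1-b$. The unknown is $x=(u,z,y)\in\mathbb R\times\mathbb R\times\mathbb R^\ell$. With $e=z-u$ and $q=(\|y\|^2-1)/2$, define
$$r(x)=\big(\sqrt2\,u^a,\ \ 1-u^{2a},\ \ u^be,\ \ e^2,\ \ q,\ \ R\big),\qquad R=u^Ny+u^{N-4a+2b}\,e\,V(y). \tag{6}$$
Then
$$2f=1+u^{4a}+u^{2b}e^2+e^4+q^2+\|R\|^2. \tag{7}$$
Hence the level sets are compact, the minimum value is $1/2$, and the set of global minimizers is $\{(0,0)\}\times S$.

For $u>0$ we introduce the scales and scaled variables
$$s=u^{2a},\qquad \tau=u^{6a-2b},\qquad \lambda=u^N,\qquad E=e/\tau,\qquad Q=q/s^2,$$
so that $R=\lambda(y+sEV)$. We work in the nonempty open set
$$\mathcal C=\{x:\ 0<u<\bar u,\ |E|<3,\ |Q|<1\},$$
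and we assume that (4) holds with
$$(4a-1)(1+\vartheta)\ge 1+2a+2N. \tag{8}$$
The choice $(a,b,N)=(4,7,10)$ satisfies (8) with $\vartheta=1$, so it covers rule (3).

The construction works as follows. A regularized step leaves $y$ almost fixed and lets $z$ lag behind $u$, which makes $E\approx2$. An unregularized step restores $E\approx0$ while preserving the direction of $R$, and to do so it must move $y$ along $V$.

Below, $C$ and the constants in $O(\cdot)$ depend only on the problem and on $\kappa,\vartheta$. In particular, they do not grow when $\bar u$ is reduced.

**Proposition 1.** *Assume (4), (5), (8), and $\|V\|\le1/4$ on $S$. There exists $\bar u>0$, independent of $K$ and of the line search parameters, with the following property. Let $x\in\mathcal C$, $\chi\in\{0,1\}$, and let $d$ be any vector satisfying (1) at $x$. Then $J(x)$ has full column rank, $x^+=x+d\in\mathcal C$, and*
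$$u^+=u\big(1-s/a+O(us)\big),\qquad E^+=2\chi+O(u),\qquad y^+=y+(1-\chi)sEV(y)+O(us). \tag{9}$$
*Moreover,*
$$f(x)-f(x^+)=2s^3(1+O(u))\ge\|d\|^3, \tag{10}$$
*so that (2) accepts the unit stepsize.*

**Proof:** For $u<1$ the restrictions on $a,b,N$ give
$$s\le u^2,\qquad \tau\le u^2s,\qquad \lambda\le u^2s,\qquad u^{2b}\tau=s^3,\qquad \lambda^2\le u^2s\tau. \tag{11}$$
We take partial derivatives in the linear coordinates $(u,e,y)$. By (5), $\|R\|^2=\lambda^2(\|y\|^2+s^2E^2\|V\|^2)$. Thus (7) and (11) yield, on $\mathcal C$,
$$2f=1+s^2+\lambda^2+O(s^4) \tag{12}$$
and
$$\partial_uf=2a(s^2/u)(1+O(u)),\qquad \partial_ef=O(s^3),\qquad \partial_yf=O(s^2).$$
It follows that $\|\nabla f\|=2a(s^2/u)(1+O(u))$, which is less than $\varepsilon$ for small $\bar u$. Using also (4) and (8), we get
$$\mu=2a\chi(s^2/u)(1+O(u)),\qquad \|\rho\|=O(us\lambda^2). \tag{13}$$

Write the components of $d$ as
$$d_u=us\,\xi,\qquad d_e=d_z-d_u=\tau\zeta,\qquad d_y=sw+s^2\nu\,y/\|y\|^2,\qquad w^Ty=0,$$
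and put $\Lambda=1+|\xi|+|\zeta|+|\nu|+\|w\|$. No bound on $\Lambda$ is assumed yet. We have
$$\partial_uR=O(\lambda/u),\qquad \partial_eR=\lambda sV/\tau,\qquad \partial_yR=\lambda(I+sEV').$$
The components of the linearized residual $\hat r=r+Jd$ are
$$\hat r_1=\sqrt2u^a(1+as\xi),\qquad \hat r_2=1-s-2as^2\xi,\qquad \hat r_3=u^b\tau\big(E+\zeta+O(s\Lambda)\big),$$
$$\hat r_4=O(\tau^2\Lambda),\qquad \hat r_5=s^2(Q+\nu),$$
$$\hat R=\lambda\big[(1+Ns\xi)y+s\big((E+\zeta)V+w\big)+O(s^2\Lambda)\big]. \tag{14}$$

Since $\|d\|^2=d_u^2+(d_u+d_e)^2+\|d_y\|^2$, Eq. (1) implies that the three quantities
$$(\partial_ur)^T\hat r+\mu(2d_u+d_e),\qquad (\partial_er)^T\hat r+\mu(d_u+d_e),\qquad (\partial_yr)^T\hat r+\mu d_y$$
are $O(\|\rho\|)$. By (5) and (13) they equal, respectively,
$$2a(s^2/u)(1+a\xi+2as\xi)+O(s^3\tau\Lambda/u)+O(\lambda^2\Lambda/u)+O(s^3\Lambda), \tag{15}$$
$$s^3\big(E+\zeta+O(s\Lambda)\big)+O(\tau^3\Lambda)+O(\lambda^2s^2\Lambda/\tau)+2a\chi s^3\big(\xi+O(u\Lambda)\big), \tag{16}$$
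$$s^2(Q+\nu)y+\lambda^2\big[(1+Ns\xi)y+s(\zeta V+w)+O(s^2\Lambda)\big]+\mu d_y. \tag{17}$$

Divide (15) by $2as^2/u$ and (16) by $s^3$. In (17), divide the component along $y$ by $s^2$ and the component orthogonal to $y$ by $s\lambda^2$. By (11) and (13),
$$1+a\xi=O(u\Lambda),\qquad E+\zeta+2a\chi\xi=O(u\Lambda),\qquad Q+\nu=O(u\Lambda), \tag{18}$$
$$(1+\mu/\lambda^2)\,w+\zeta V=O(u\Lambda). \tag{19}$$
If $\chi=1$, then $\mu/\lambda^2\ge u^{-5}$, and (19) gives $w=O(u\Lambda)$.

Solving these relations in order gives $\Lambda\le C+Cu\Lambda$, so $\Lambda\le2C$ for small $\bar u$. In particular, the consistent system $J^TJd=-J^Tr$ has a bounded solution set, and hence $J$ has full column rank. Furthermore,
$$\xi=-1/a+O(u),\quad \zeta=2\chi-E+O(u),\quad \nu=-Q+O(u),\quad w=(1-\chi)EV+O(u).$$
Since $u^+/u=1+O(s)$, this proves (9).

Next, $\|w\|\le3/4+O(u)$ and $q^+=q+y^Td_y+\|d_y\|^2/2$, so $Q^+=\|w\|^2/2+O(u)$. Thus, for small $\bar u$, we have $x^+\in\mathcal C$ and $\|d\|\le s$. Finally,
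$$s^2-(s^+)^2=4s^3(1+O(u)),\qquad \lambda^2-(\lambda^+)^2=O(s\lambda^2)=O(us^3).$$
Applying (12) at $x$ and at $x^+$, we obtain (10). $\square$

Multiplying $V$ by a positive constant changes only the speed of its flow, so we may assume that
$$\|V'(y)\|\le\frac1{16a}\qquad\text{for }\|y\|\le1. \tag{20}$$
Since (5) forces $V(0)=0$, this also gives $\|V\|\le1/4$ on $S$.

Let $\varphi_t$ be the flow of $\dot y=V(y)$ on $S$, and let $\omega(y)$ be the set of limit points of $\varphi_t(y)$ as $t\to\infty$. The iterations at which the regularization is switched off form the set
$$\Sigma=\{k\ge1:\ k-1\in K,\ k\notin K\}.$$
Part (ii) below uses the standard argument for shadowing a perturbed trajectory whose errors decay fast enough (see, e.g., [3]).

**Proposition 2.** *Assume (4), (5), (8) and (20), and let $\bar u$ be sufficiently small. Let $\{x_k\}$ be generated by Scheme GNK on problem (6), with any schedule $K$ and any $x_0\in\mathcal C$. Then:*

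(i) *$\alpha_k=1$ for all $k$, $2ks_k\to1$, and $f(x_k)$ decreases strictly to $1/2$;*

(ii) *with $t_k=\sum_{j\in\Sigma,\,j<k}2s_j$, there is $\bar y\in S$ such that*
$$\|y_k-\varphi_{t_k}(\bar y)\|\le C\sqrt{u_0u_k}\qquad\text{for all }k\ge0;$$

(iii) *if $\sum_{k\in\Sigma}1/k<\infty$, then $\{x_k\}$ converges, and otherwise its limit set is $\{(0,0)\}\times\omega(\bar y)$.*

**Proof:** (i) Proposition 1 applies at every iteration. By (9),
$$1/s_{k+1}=1/s_k+2+O(u_k). \tag{21}$$
Hence $u_k\to0$ and $2ks_k\to1$. The assertions on $f$ follow from (10) and (12).

(ii) For small $\bar u$ we have $u_k/2\le u_{k+1}\le u_k(1-s_k/(2a))$, and therefore $t_k\le4a\log(u_0/u_k)$. By (20) and Gronwall's inequality, the maps $\varphi_{\pm t_k}$ are Lipschitz on $S$ with constant $(u_0/u_k)^{1/4}$.

Put $\tilde y_k=y_k/\|y_k\|=y_k+O(s_k^2)$. For $k\ge1$ we have $E_k=2\chi_{k-1}+O(u_k)$, so (9) gives
$$\|\tilde y_{k+1}-\varphi_{t_{k+1}-t_k}(\tilde y_k)\|\le Cu_ks_k\le C(u_k-u_{k+1}).$$
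The points $\bar y_k=\varphi_{-t_k}(\tilde y_k)$ thus satisfy
$$\|\bar y_{k+1}-\bar y_k\|\le C(u_0/u_k)^{1/4}(u_k-u_{k+1})\le Cu_0^{1/4}\int_{u_{k+1}}^{u_k}t^{-1/4}\,dt .$$
They converge to some $\bar y\in S$, with $\|\bar y_k-\bar y\|\le Cu_0^{1/4}u_k^{3/4}$. Applying $\varphi_{t_k}$ proves (ii) for $k\ge1$. The case $k=0$ follows from $t_0=t_1=0$ and $y_1-y_0=O(s_0)$.

(iii) We have $(u_k,z_k)\to(0,0)$. By (i), $\{t_k\}$ is bounded if and only if $\sum_{k\in\Sigma}1/k<\infty$, and in that case $\varphi_{t_k}(\bar y)$ converges. Otherwise $t_k\to\infty$ and $t_{k+1}-t_k\to0$, so the limit set of $\{\varphi_{t_k}(\bar y)\}$ is $\omega(\bar y)$. $\square$

If the matrix is regularized always or never, then $\Sigma$ is empty and the iterates converge. For Algorithm TNMGN we have $\Sigma=\{p,2p,\dots\}$ and $t_k\sim p^{-1}\log k$. Its iterates therefore follow an entire forward orbit of $V$, which starts within $Cu_0$ of $y_0$.

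## 3. A problem with arbitrary limit sets

We now let $V$ depend on one more variable. This variable tends to zero, so it leaves no trace in the limit set. After rescaling, however, it evolves under an expanding map, and its initial value can store infinitely many steering instructions. The coding of orbits of a real Newton map by sequences of intervals is classical (see, e.g., [13]).

Let $\mathcal A$ consist of the $\ell(\ell-1)$ skew-symmetric $\ell\times\ell$ matrices that have one entry $1$, one entry $-1$, and zeros elsewhere. Choose $2\ell(\ell-1)$ disjoint nondegenerate compact intervals in $(1,2)$, and as many in $(-2,-1)$. We call them *blocks*. Give each block $X$ a label $A(X)\in\mathcal A$, so that every matrix labels two positive and two negative blocks.

Let $T_0$ map each positive block affinely onto $[-3,0]$, and each negative block affinely onto $[0,3]$. Then $|T_0'|>3$. Enlarge each block to a compact interval $\tilde X$ containing $X$ in its interior. We take the enlargements disjoint, contained in $(1,2)\cup(-2,-1)$, and so small that the affine extension of $T_0$ has no fixed point on them.

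On each $\tilde X$, the map $T_0$ is the Newton map of the function $\exp\int dc/(c-T_0(c))$, whose derivative does not vanish. Approximate this function in the $C^2$ norm on $\bigcup\tilde X$ by a polynomial $P$. If the approximation is close enough, then $P'\ne0$ on $\bigcup\tilde X$, and $T(c)=c-P(c)/P'(c)$ satisfies
$$|T'|\ge2\ \text{ on each }\tilde X,\qquad T(X)\supseteq\begin{cases}[-5/2,-1/2],&X\text{ positive},\\ [1/2,5/2],&X\text{ negative}.\end{cases} \tag{22}$$
Since $T$ is not constant, the degree $D$ of $P$ is at least $2$.

Similarly, by approximating the labels in the $C^1$ norm, we find a polynomial $F(c)$ with skew-symmetric matrix values such that $W=F+F'P/P'$ satisfies
$$\|W(c)-A(X)\|\le\frac1{2\ell}\qquad\text{for }c\in\tilde X. \tag{23}$$

Take $a=1$, $b=0$ and $N=4(D+\deg F)$, so that $s=u^2$. Introduce a variable $v\in\mathbb R$ and write $c=v/s^2$. In (6), use the field $V(y,c)=F(c)y/8$, and append the residual
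$$r_0=s^{2D}P(c). \tag{24}$$
By the choice of $N$, all residuals are polynomials in $x=(u,z,v,y)$. We call the resulting problem $(\mathrm P_\ell)$. It depends only on $\ell$, and has $n=\ell+3$ and $m=\ell+6$.

The residual $r_0$ is a polynomial in $v$ with constant leading coefficient. At $u=0$ it is a nonzero multiple of $v^D$, and $R=0$. By (7), with $r_0^2$ added, the level sets of $(\mathrm P_\ell)$ are compact and its set of global minimizers is $\{(0,0,0)\}\times S$.

**Proposition 3.** *Consider problem $(\mathrm P_\ell)$, with $\bar u$ sufficiently small. Let $(u,z,y)\in\mathcal C$ and $c\in\bigcup\tilde X$. Then Eq. (1) with $\rho=0$ has a unique solution $d$, which depends continuously on $x$. The point $x^+=x+d$ satisfies $(u^+,z^+,y^+)\in\mathcal C$, the first two relations in (9), relation (10), and*
$$y^+=y+\tfrac18(1-\chi)sE\,W(c)y+O(us),\qquad c^+=\chi c+(1-\chi)T(c)+O(u). \tag{25}$$

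**Proof:** We go through the changes in the proof of Proposition 1. Identity (5) holds for every $c$, and $y^T\partial_cV=0$. For bounded $c$ we have $r_0=O(s^{2D})$, $\partial_ur_0=O(s^{2D}/u)$ and $\partial_vf=O(s^2)$. Hence (12) and (13) remain valid.

Write $d_v=s^2\delta$ and add $|\delta|$ to $\Lambda$. The linearized variation of $c$ is $\delta-4cs\xi$. Thus the bracket in (14) gains the term $sE\delta\,\partial_cV$, and
$$\hat r_0=s^{2D}\big(P+P'\delta+O(s\Lambda)\big).$$
Expression (15) gains a term $O(s^{4D}\Lambda/u)$, expression (16) keeps its form, and the bracket in (17) gains $sE\delta\,\partial_cV$. Therefore (18) is unchanged, while (19) becomes
$$(1+\mu/\lambda^2)w+\zeta V+E\delta\,\partial_cV=O(u\Lambda).$$

Since $\partial_vr_0=s^{2D-2}P'$ and $\partial_vR=\lambda E\,\partial_cV/s$, the equation for the new variable is
$$s^{4D-2}P'\big(P+P'\delta+O(s\Lambda)\big)+O(\lambda^2\Lambda)+\mu s^2\delta=0 .$$
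As $\lambda\le s^{2D}$, it reduces to
$$(P'^2+\mu s^{4-4D})\,\delta=-PP'+O(u\Lambda).$$
For $\chi=1$ we have $\mu s^{4-4D}\ge u^{-5}$. In both cases, then, $\delta=-(1-\chi)P/P'+O(u\Lambda)$.

As before, $\Lambda$ is bounded and the matrix in (1) is nonsingular, which gives uniqueness and continuity. We find $w=\frac18(1-\chi)EW(c)y+O(u)$, and (25) follows. By (23), $\|w\|\le3/4$ for small $\bar u$. Since $d_v=O(s^2)$ and $c^+$ is bounded, the last paragraph of the proof of Proposition 1 applies unchanged. $\square$

We can now prove the converse of Ostrowski's theorem.

**Proposition 4.** *Fix $p\ge2$ and the other parameters of Algorithm TNMGN, and let $\Gamma\subseteq S$ be nonempty, compact and connected. In every neighborhood of every global minimizer of $(\mathrm P_\ell)$ there is a starting point from which the algorithm, with exact linear solves, has limit set $\{(0,0,0)\}\times\Gamma$.*

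*Moreover, there are numbers $\bar\eta_k>0$, depending on this run, such that Algorithm TNMGN generates the same iterates whenever $\eta_k<\bar\eta_k$ for all $k$.*

**Proof:** Fix $y_0\in S$ and a small $u_0>0$, and choose $z_0$ so that $E_0=2$. The runs considered below differ only in the initial value $c_0$. Constants may now depend on $p$, but not on $u_0$ or $c_0$.

*(a) Motion over one period.* Consider a run for as long as Proposition 3 applies. By (9), $u_k\le2(1/u_{k+1}-1/u_k)$, so that $\sum_{i<k}u_i\le2/u_k$. Then (21) gives
$$s_k=\frac{1+O(u_k)}{u_0^{-2}+2k}.$$
At $k=jp$ we have $\chi_k=0$ and $E_k=2+O(u_k)$. At all other iterations, $(1-\chi_k)E_k=O(u_k)$. Setting
$$Y_j=\frac{y_{jp}}{\|y_{jp}\|},\qquad h_j=\frac1{4(u_0^{-2}+2jp)},$$
we obtain from (25)
$$Y_{j+1}=\exp\big(h_jW(c_{jp})\big)Y_j+O(h_j^{3/2}). \tag{26}$$
Note that $\sum_jh_j=\infty$ and $\sum_{j\ge i}h_j^{3/2}\le Ch_i^{1/2}$.

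*(b) A slowly moving target.* Since $\Gamma$ is connected, for each $i$ any two of its points are joined by a finite chain in $\Gamma$ with steps shorter than $1/i$. Concatenate such chains through finite $1/i$-nets of $\Gamma$, for $i=1,2,\dots$. Prepend $y_0$, and join consecutive points by shortest arcs on $S$, spending at least one unit of time on each arc. This gives a $1$-Lipschitz path $\psi:[0,\infty)\to S$ with $\psi(0)=y_0$ and limit set $\Gamma$.

Put $\beta_j=u_0/\log(j+3)$ and $Z_j=\psi\big(\sum_{i<j}\beta_ih_i\big)$. Since $\sum_j\beta_jh_j=\infty$ and $\beta_jh_j\to0$, the limit set of $\{Z_j\}$ is $\Gamma$. Also, $\|Z_{j+1}-Z_j\|\le\beta_jh_j$.

Let $Y,Z\in S$ form the angle $\theta$. The squares of the $2\times2$ minors of the matrix $(Y\ Z)$ sum to $\sin^2\theta$. Hence a matrix $A\in\mathcal A$ maximizing $Z^TAY$ satisfies $Z^TAY\ge\sin\theta/\ell$. For a skew-symmetric $B$ we have $|Z^TBY|\le\|B\|\sin\theta$. By (23), therefore,
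$$Z^TW(c)Y\ge\frac{\sin\theta}{2\ell}\qquad\text{on every block labelled }A. \tag{27}$$

*(c) Choice of $c_0$.* Let $k\notin K$, and let $k'\in\{k+1,k+2\}$ be the next index outside $K$. Suppose that $\Delta$ is a compact interval of initial values on which Proposition 3 applies up to iteration $k$, and that $c_0\mapsto c_k$ maps $\Delta$ onto a block. We claim that, for any block $X$ of the opposite sign, some compact subinterval of $\Delta$ has the same properties for $k'$ and $X$.

Indeed, $c_{k+1}$ is continuous on $\Delta$, and its range contains $\tilde X$ by (22) and (25). Hence it maps a compact subinterval onto $\tilde X$. On that subinterval $c_{k'}$ is continuous and equals $c_{k+1}+O(u_0)$. Its range thus contains $X$, and a second restriction proves the claim.

Let $\Delta_0$ be any block. Suppose that $\Delta_j$ has been constructed and that $c_{jp}$ maps it onto a block. Let $Y_j^\circ$ be the value of $Y_j$ for one run from $\Delta_j$, and let $A\in\mathcal A$ maximize $Z_{j+1}^TAY_j^\circ$. Apply the claim $p-1$ times, ending with a block labelled $A$. At the last application two such blocks are available, and they give disjoint subintervals. Let $\Delta_{j+1}$ be the shorter one.

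The intervals $\Delta_j$ are nested, and their lengths are at least halved at each stage. We take as $c_0$ their common point.

*(d) Runs from $\Delta_j$ have nearly the same $Y_j$.* Compare two runs from $\Delta_j$, marking the second with a star. They visit the same blocks at all indices $k\notin K$ up to $jp$. For consecutive such indices $k<k'$, relations (22) and (25) give
$$|c_k-c_k^*|\le\tfrac12|c_{k'}-c_{k'}^*|+C(u_k+u_k^*).$$
Iterating backwards, we get $|c_{lp}-c^*_{lp}|\le2^{l-j}+Ch_l^{1/2}$ for $l\le j$.

The matrices in (26) are orthogonal, and $\|e^B-e^{B^*}\|\le\|B-B^*\|$ for any two skew-symmetric matrices $B$ and $B^*$. Hence, for $i\le j$,
$$\|Y_j-Y_j^*\|\le\|Y_i-Y_i^*\|+C\sum_{l=i}^{j-1}\big(h_l2^{l-j}+h_l^{3/2}\big)\le\|Y_i-Y_i^*\|+Ch_i^{1/2}. \tag{28}$$
Let $o_j$ be the diameter of the set of values of $Y_j$ on $\Delta_j$. Taking $i=0$ gives $o_j\le Cu_0$. For fixed $i$, the function $Y_i$ is continuous on $\Delta_i$, and the intervals $\Delta_j$ shrink to a point. Thus (28) gives $\limsup_jo_j\le Ch_i^{1/2}$ for every $i$, so $o_j\to0$.

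*(e) Tracking the target.* For the selected run, let $\theta_j$ be the angle between $Y_j$ and $Z_j$. For $j\ge1$ we have $\|Y_j-Y_{j-1}^\circ\|\le o_{j-1}+Ch_{j-1}$. Combining (26), (27) and the bound on $\|Z_{j+1}-Z_j\|$, we obtain
$$\cos\theta_{j+1}\ge\cos\theta_j+h_j\Big(\frac{\sin\theta_j}{2\ell}-\epsilon_j\Big),\qquad \epsilon_j=C\big(o_{j-1}+h_{j-1}^{1/2}+\beta_j\big). \tag{29}$$
Here $\epsilon_j\le Cu_0$, $\epsilon_j\to0$, and $\theta_1=O(u_0)$.

For small $u_0$, induction gives $\cos\theta_j\ge0$ for all $j$. Indeed, by (29) the cosine increases when it lies in $[0,1/2]$, and it never decreases by more than $1/2$.

Now fix $\bar\theta\in(0,\pi/2)$. For large $j$, the cosine increases by at least $h_j\sin\bar\theta/(4\ell)$ when $\theta_j\ge\bar\theta$, and otherwise it decreases by at most $h_j\epsilon_j$. Since $\sum_jh_j=\infty$, we get $\limsup_j\theta_j\le\bar\theta$. Hence $\theta_j\to0$, and $\{Y_j\}$ has limit set $\Gamma$. As $y_{k+1}-y_k\to0$, $\|y_k\|\to1$ and $(u_k,z_k,v_k)\to0$, the limit set of $\{x_k\}$ is as asserted. The starting point tends to $(0,0,0,y_0)$ as $u_0\to0$.

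*(f) Truncation.* At each iterate of this run, the conjugate gradient method reaches the exact solution in finitely many steps. Let $\bar\eta_k$ be the smallest of its nonzero relative residual norms. If $\eta_k<\bar\eta_k$, then only the exact solution passes the test in (1). $\square$

Conversely, take any infinite run of TNMGN on $(\mathrm P_\ell)$ with $\eta_k\to0$ and $f(x_k)\to1/2$. By [6] and [12], its limit set is a nonempty compact connected set of minimizers. Proposition 4 thus identifies the limit sets of such runs exactly. With $\ell=3$, for example, one problem in six variables has among its limit sets a homeomorphic copy of every nonempty compact connected subset of the plane.

## 4. The full-rank case

In the preceding examples the Jacobian is rank deficient at the limit points. We show that this cannot be avoided.

The usual Łojasiewicz argument does not apply directly, even with full rank. Condition (2) guarantees only a decrease of order $\|g_k\|^3$, so it accepts steps that cross a valley almost without descending. We first remove these oscillations from the sequence, and then adapt the argument of [1, 2].

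**Proposition 5.** *Let $r$ be real analytic, and let $\{x:f(x)\le f(x_0)\}$ be compact. Let $\{x_k\}$ be an infinite sequence generated by Algorithm TNMGN, with $\eta_k\to0$ and $\eta_k\le\kappa\|g_k\|$. If $J(x^*)$ has rank $n$ at some limit point $x^*$, then $x_k\to x^*$.*

**Proof:** Put $f^*=f(x^*)$. By Proposition 4 of [6], we have $f(x_k)\to f^*$, $x_{k+1}-x_k\to0$ and $g_k\to0$. By (2), $\{\bar f_k\}$ is nonincreasing.

Choose $\varrho>0$ so that, on the ball of radius $2\varrho$ about $x^*$, the matrix $G=J^TJ$ is uniformly positive definite and the Łojasiewicz inequality [10]
$$|f(x)-f^*|^\theta\le C\|\nabla f(x)\| \tag{30}$$
holds for some $\theta<1$. We may take $\theta\ge3/4$.

Suppose that $\{x_k\}$ does not converge to $x^*$. After reducing $\varrho$, we can find arbitrarily large indices $k_1<k_2$ such that
$$\|x_{k_2}-x_{k_1}\|\ge\varrho/2,\qquad \|x_k-x^*\|\le\varrho\quad\text{for }k_1-3M\le k\le k_2. \tag{31}$$
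The estimates below concern these ranges of indices, with constants independent of $k_1$ and $k_2$.

*(a) Decrease of the reference value.* Let $\bar d_k=-G(x_k)^{-1}g_k$. By (1), $d_k=\bar d_k+O(\|g_k\|^2)$. Taylor's formula then gives
$$f(x_k+\alpha d_k)\le f(x_k)-C^{-1}\alpha\|g_k\|^2+C\alpha^2\|g_k\|^2,\qquad 0\le\alpha\le1 .$$
Hence (2) accepts every $\alpha$ below a fixed positive threshold, and $\alpha_k\ge C^{-1}$. Also $\|g_{k+1}\|\le C\|g_k\|$. Since $\bar f_{k+1}=f(x_{j+1})$ for some $j\in[k-M,k]$, condition (2) yields
$$\bar f_{k+1}\le\bar f_j-C^{-1}\|g_j\|^3\le\bar f_{k-M}-C^{-1}\|g_k\|^3. \tag{32}$$

*(b) A corrected sequence.* Put $H=\nabla^2f$ and $\phi(t)=1/\max\{1,t\}$, and define
$$A=G^{-1}H,\qquad \Theta=G^{-1/2}\,\phi\big(G^{-1/2}HG^{-1/2}\big)\,G^{1/2}.$$
The matrices $A$ and $\Theta$ commute. For symmetric matrices $B,B'$ with orthonormal eigenpairs $(b_i,p_i)$ and $(b_j',p_j')$, we have
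$$\|\phi(B)-\phi(B')\|_F^2=\sum_{i,j}\big(\phi(b_i)-\phi(b_j')\big)^2(p_i^Tp_j')^2\le\|B-B'\|_F^2 ,$$
because $\phi$ is $1$-Lipschitz. Hence $\Theta$ is Lipschitz in $x$.

With a subscript $k$ denoting evaluation at $x_k$, let
$$\pi_k=x_k+\Theta_k\bar d_k,\qquad w_k=(I-A_k\Theta_k)\bar d_k .$$
Since $1-t\phi(t)=0$ for $t\ge1$, the vector $G_k^{1/2}w_k$ is a combination of eigenvectors of $G_k^{-1/2}H_kG_k^{-1/2}$ with eigenvalues below $1$. Therefore $w_k^TH_kw_k\le w_k^TG_kw_k$.

Taylor's formula gives $\bar d_{k+1}=\bar d_k-\alpha_kA_k\bar d_k+O(\|g_k\|^2)$, and so
$$\pi_{k+1}-\pi_k=\alpha_kw_k+O(\|g_k\|^2),\qquad \nabla f(\pi_k)=-G_kw_k+O(\|g_k\|^2). \tag{33}$$
As $C^{-1}\le\alpha_k\le1$, it follows that
$$\begin{aligned}f(\pi_{k+1})-f(\pi_k)&=-\alpha_kw_k^TG_kw_k+\tfrac12\alpha_k^2w_k^TH_kw_k+O(\|g_k\|^3)\\&\le-C^{-1}\|w_k\|^2+C\|g_k\|^3.\end{aligned} \tag{34}$$

*(c) A decreasing quantity.* Define
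$$\delta_k=\|w_k\|+\|g_k\|^{3/2},\qquad L_k=f(\pi_k)-f^*+C_0\sum_{j=k-M}^k(\bar f_j-f^*).$$
For a sufficiently large constant $C_0$, (32) and (34) imply
$$L_k-L_{k+1}\ge C^{-1}\delta_k^2>0. \tag{35}$$
By (30) and (33), $|f(\pi_j)-f^*|\le C\delta_j^{1/\theta}$. Since $\theta\ge3/4$, we also have
$$|f(x_j)-f(\pi_j)|\le C\|g_j\|^2\le C\delta_j^{4/3}\le C\delta_j^{1/\theta}.$$
Thus, for $k_1\le k<k_2$,
$$|L_k|^{2\theta}\le C\max_{k-2M\le j\le k}\delta_j^2\le C(L_{k-2M}-L_{k+1}). \tag{36}$$

*(d) Summation.* Let $\beta\le1$ be a power of $2$. While $L_k$ stays in $(\beta/2,\beta]$, or in $[-\beta,-\beta/2)$, it decreases by at least $C^{-1}\beta^{2\theta}$ every $2M+1$ iterations, by (36). So at most $C\beta^{1-2\theta}$ indices $k\in[k_1,k_2)$ satisfy
$$\beta/2<\max\{|L_k|,|L_{k+1}|\}\le\beta .$$
Over these indices $\sum\delta_k^2\le C\beta$, by (35). The Cauchy-Schwarz inequality then gives $\sum\delta_k\le C\beta^{1-\theta}$. Summing over $\beta$ and using (33), we obtain
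$$\|\pi_{k_2}-\pi_{k_1}\|\le C\sum_{k=k_1}^{k_2-1}\delta_k\le C\max_{k_1\le k\le k_2}|L_k|^{1-\theta}.$$
The right-hand side tends to zero as $k_1\to\infty$, and $\pi_k-x_k=O(\|g_k\|)$. This contradicts (31). $\square$

## 5. Explicit test problems

We specialize (6) to $\ell=2$ and $V(y)=(-y_2,y_1)/(16a)$. As before, $e=z-u$ and $q=(y_1^2+y_2^2-1)/2$. Both problems below have $n=4$ and $m=7$, and their global minimizers form a circle.

1) $\displaystyle r=\Big(\sqrt2u^4,\ \ 1-u^8,\ \ u^7e,\ \ e^2,\ \ q,\ \ u^{10}y_1-\tfrac1{64}u^8ey_2,\ \ u^{10}y_2+\tfrac1{64}u^8ey_1\Big)$

2) $\displaystyle r=\Big(\sqrt2u,\ \ 1-u^2,\ \ e,\ \ e^2,\ \ q,\ \ u^5y_1-\tfrac1{16}uey_2,\ \ u^5y_2+\tfrac1{16}uey_1\Big)$

*Table 1.* Data of the two problems.

| Problem | $(a,b,N)$ | Degree of $r$ | Rank of $J$ at the minimizers | $\vartheta$ in (4) | Condition (8) |
|---|---|---|---|---|---|
| 1) | $(4,7,10)$ | 11 | 1 | 1 | $30\ge29$ |
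| 2) | $(1,0,5)$ | 6 | 3 | 4 | $15\ge13$ |

**Proposition 6.** *Apply Scheme GNK to either problem, with forcing terms satisfying (4) for the exponent in Table 1, and with $x_0\in\mathcal C$ for $\bar u$ sufficiently small. Then $\{x_k\}$ converges if and only if $\sum_{k\in\Sigma}1/k<\infty$. Otherwise, every global minimizer is a limit point. The latter happens for Algorithm TNMGN with every $p\ge2$ and every choice of the line search parameters.*

**Proof:** The field $V$ satisfies (5) and (20), and $\omega(\bar y)=S$ for every $\bar y\in S$. The assertion follows from Proposition 2. $\square$

Problem 1 covers rule (3). It also covers the variant implemented in Section 4 of [6], which adds a regularized iteration after a rejected unit stepsize, because no unit stepsize is rejected. Problem 2 satisfies all the hypotheses of Proposition 5 except that the rank is $n-1$, so the rank assumption there is sharp.

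These results describe infinite sequences. The motion along the minimizers is logarithmic in $k$, and $f(x_k)$ still tends to the global minimum, so the examples do not prevent termination under a gradient tolerance. We have not determined whether Proposition 4, or nonconvergence with rank $n-1$, can also be obtained under the particular rule (3).
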